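# Short Proofs of the Stein Effect and of the Minimax Bound for Predictive Densities Under S-Hellinger Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Ommane and Ouassou (2019): in the normal location model with known variances and $d\ge 3$, their benchmark predictive density is inadmissible under every S-Hellinger loss, $\alpha\in[0,1]$. A single change of variables shows that a James–Stein centre improves on it, without Stein's identity, results on quadratic loss, or series expansions. The clause of that theorem which transfers dominance from quadratic loss is proved by the known two-line argument. We also find the minimax risk of any location model whose target density lies in $L^{1+\alpha}$, without computing a Bayes estimator. This proves the minimaxity claimed by those authors for $\alpha\in\{0,1\}$, and shows that the claim is false for $0<\alpha<1$.

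**Key words:** S-Hellinger distances, predictive density, Stein effect, change of variables, minimaxity.

**AMS 2010 Mathematics Subject Classification:** 62C15, 62C20, 62H12.

**Résumé.** Dans le modèle normal à variances connues, avec $d\ge3$, un seul changement de variables établit l'inadmissibilité de la densité prédictive de référence d'Ommane et Ouassou (2019). Nous calculons aussi le risque minimax de tout modèle de position dont la densité cible appartient à $L^{1+\alpha}$. La densité de référence est minimax pour $\alpha\in\{0,1\}$, mais ne l'est pas pour $0<\alpha<1$.

## 1. Introduction

Let $X\sim\mathcal N_d(\theta,\sigma_x^2I_d)$ be observed, and let $q_\theta$ be the density of an independent $Y\sim\mathcal N_d(\theta,\sigma_y^2I_d)$, where only $\theta\in\mathbb R^d$ is unknown. A predictive density estimator is a measurable function $\hat q(y|x)$ that is a probability density in $y$. Fix $\alpha\in[0,1]$ and put $\beta=(1+\alpha)/2$. The S-Hellinger loss of Ghosh et al. (2017) and its risk are

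$$
D(q_\theta,\hat q)=\beta^{-1}\|\hat q^{\beta}-q_\theta^{\beta}\|^2,\qquad R(\theta,\hat q)=\mathbb E_\theta\, D\big(q_\theta,\hat q(\cdot|X)\big). \tag{1}
$$

Here $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$, and $|\cdot|$ will denote the Euclidean norm.

Ommane and Ouassou (2019) study the benchmark

$$
\hat q_0(\cdot|x)=\mathcal N_d(x,c_*^2\sigma_y^2I_d),\qquad c_*^2=1+\beta r,\quad r=\sigma_x^2/\sigma_y^2, \tag{2}
$$

which they call the minimum risk equivariant (MRE) estimator. We take their Theorem 3 as the main theorem. It says that $\hat q_0$ is inadmissible for $d\ge3$. It also says that $\hat q_0$ is improved by any centre that dominates the usual estimator under quadratic loss at a certain reduced variance. Theorem 1 below proves both assertions for all $\alpha\in[0,1]$.

Their proof follows Kubokawa et al. (2015), who treated $\alpha=1$. It passes to reflected normal loss, then to quadratic loss, and then relies on the Stein effect for quadratic loss (James and Stein (1961)). That last result contains the difficulty, and is usually proved with the integration by parts formula of Stein (1981). Our proof of inadmissibility replaces the last two steps by the inequality

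$$
(1-h)^{d-1}(1+h)<e^{-(d-2)h},\qquad 0<h<1,\ d\ge3,
$$

whose left side is the Jacobian of a James–Stein map.

The closest earlier argument is that of Ghosh et al. (2008) for divergence losses, which reduce to reflected normal loss in this model. The range of shrinkage constants obtained below goes back to them. As we recall it, their proof expands the risk in a Poisson-weighted series and bounds each term by a one-dimensional substitution. We make the corresponding substitution once, in $\mathbb R^d$, so the series is not needed. For the transfer from quadratic loss we claim no new idea: the argument is that of Kubokawa et al. (2015), and we include it in full.

Proposition 2 of Ommane and Ouassou asserts that $\hat q_0$ is minimax. For general location models they use, like Kubokawa et al. (2015), the truncated uniform priors of Girshick and Savage (1951). Maruyama and Strawderman (2018) shorten this method in point estimation by using Gaussian priors. Both versions construct Bayes estimators, prove that they converge, and apply Fatou's lemma. We use an exponential prior and the triangle inequality instead. The resulting bound on translates of the prior is the one familiar from the Laplace mechanism of Dwork et al. (2006). The minimaxity assertion itself has to be corrected, since it fails for $0<\alpha<1$.

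Section 2 treats equivariant and minimax estimation. Section 3 proves the main theorem, independently of Section 2. Section 4 concludes. The Appendix contains two complements, which the main proofs do not use.

## 2. Equivariant and minimax estimation

In this section $X$ has density $p(x-\theta)$ and $q_\theta(y)=q(y-\theta)$, where $p$ and $q$ are arbitrary densities on $\mathbb R^d$ with $\int q^{1+\alpha}<\infty$. Equivariant estimators are those of the form $g(y-x)$ with $g$ a density. Put

$$
f=q^\beta,\qquad f_z=f(\cdot+z),\qquad k=\int f_z\,p(z)\,dz,\qquad S=\{g^\beta: g\text{ a density}\}\cap L^2 .
$$

Minkowski's inequality gives $\|k\|\le\|f\|$. Jensen's inequality gives

$$
k^{1/\beta}(u)\le\int q(u+z)p(z)\,dz, \tag{3}
$$

so $M=\int k^{1/\beta}$ lies in $(0,1]$. The flat-prior estimator of Ommane and Ouassou is

$$
\hat q_0(y|x)=M^{-1}k^{1/\beta}(y-x).
$$

In the normal model $k$ is proportional to the $\mathcal N_d(0,(\sigma_y^2/\beta+\sigma_x^2)I_d)$ density, so this agrees with (2).

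**Proposition 1.** *In the above model, let $V(p)=\|f\|^2-\|k\|^2+\operatorname{dist}(k,S)^2$.*

1. *The minimax risk $R_*$ and the infimum of the risks of equivariant estimators both equal $V(p)/\beta$.*
2. *If $\alpha\in\{0,1\}$, then $\hat q_0$ is MRE and minimax.*
3. *If $0<\alpha<1$, then $R_*=(\|f\|^2-\|k\|^2)/\beta$, no MRE estimator exists, and $\hat q_0$ is not minimax.*

*Proof.* (1) For any estimator $\hat q$, put $\omega_x(u)=\hat q^\beta(x+u|x)$. Then

$$
\beta R(\theta,\hat q)=\int\|\omega_{\theta+z}-f_z\|^2p(z)\,dz .
$$

For $\omega\in L^2$, expanding the square gives

$$
\int\|\omega-f_z\|^2p(z)\,dz=\|f\|^2-\|k\|^2+\|\omega-k\|^2, \tag{4}
$$

and the left side is infinite if $\omega\notin L^2$. An estimator is equivariant when $\omega_x$ does not depend on $x$. Equivariant estimators therefore have constant risks, with infimum $V(p)/\beta$.

For the lower bound, take the prior density $\pi(\theta)\propto e^{-\varepsilon|\theta|}$. The triangle inequality gives $\pi(x-z)\ge\pi(x)e^{-\varepsilon|z|}$. Write $e^{-\varepsilon|z|}p(z)=m_\varepsilon p_\varepsilon(z)$, with $m_\varepsilon$ a constant and $p_\varepsilon$ a density. By (4) applied to $p_\varepsilon$, every estimator satisfies

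$$
\begin{aligned}
\beta\sup_\theta R(\theta,\hat q)&\ge\iint\|\omega_x-f_z\|^2\,\pi(x-z)p(z)\,dz\,dx\\
&\ge m_\varepsilon\int\pi(x)\int\|\omega_x-f_z\|^2p_\varepsilon(z)\,dz\,dx\ \ge\ m_\varepsilon V(p_\varepsilon).
\end{aligned}
$$

As $\varepsilon\downarrow0$, we have $m_\varepsilon\to1$ and $p_\varepsilon\to p$ in $L^1$. Replacing $p$ by $p_\varepsilon$ moves $k$ by at most $\|f\|\int|p_\varepsilon-p|$ in $L^2$. Hence $V(p_\varepsilon)\to V(p)$, which proves (1).

(2) By (4) and part (1), it suffices that $M^{-\beta}k$ be a point of $S$ nearest to $k$. If $\alpha=1$, then $M=1$ and $k\in S$. If $\alpha=0$, then $S$ consists of the nonnegative unit vectors, and $M^{-\beta}k=k/\|k\|$.

(3) We first show that $M<1$. Since $1/\beta>1$, equality almost everywhere in (3) would force $q(u+z)=q(u+z')$ for almost all $u$ and $p\otimes p$-almost all $(z,z')$. By Fubini's theorem $q$ would have a nonzero period, which is impossible for a density. Thus $M<1$ and $k\notin S$.

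Now spread the missing mass over a large cube:

$$
g_n=k^{1/\beta}+(1-M)n^{-d}\mathbf 1_{[0,n]^d}.
$$

This is a density, and subadditivity of $s\mapsto s^\beta$ gives

$$
\|g_n^\beta-k\|^2\le n^{-d\alpha}. \tag{5}
$$

So $\operatorname{dist}(k,S)=0$, and this distance is not attained. By (4), every equivariant estimator, including $\hat q_0$, has constant risk greater than $R_*$. $\square$

**Remark 1.** Proposition 1 of Ommane and Ouassou minimizes the posterior loss without the constraint $\int\hat q=1$, and normalizes afterwards. This is the step that fails for $0<\alpha<1$. Section 5.2 confirms part (3) for $\hat q_0$ by a direct calculation in the normal model.

## 3. Plug-in type estimators for the normal model

### 3.1. Duality with reflected normal loss

We return to the normal model. For a point estimator $\delta$ and $c>0$, let $\hat q_{c,\delta}(\cdot|x)$ be the $\mathcal N_d(\delta(x),c^2\sigma_y^2I_d)$ density. Write $\delta_0(x)=x$, so that $\hat q_0=\hat q_{c_*,\delta_0}$. Put

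$$
\gamma=\frac{(1+c^2)\sigma_y^2}{\beta},\qquad t=\frac{\sigma_x^2}{\sigma_x^2+\gamma},\qquad \frac1{\sigma_s^2}=\frac1{\sigma_x^2}+\frac1\gamma .
$$

We complete squares by the following identity, valid for $u_1,u_2\in\mathbb R^d$ and $v_1,v_2>0$:

$$
\frac{|u_1|^2}{v_1}+\frac{|u_2|^2}{v_2}=\Big(\frac1{v_1}+\frac1{v_2}\Big)\Big|\frac{v_2u_1+v_1u_2}{v_1+v_2}\Big|^2+\frac{|u_1-u_2|^2}{v_1+v_2}. \tag{6}
$$

The next lemma is the known link with the reflected normal loss of Spiring (1993). We do not need the values of its constants.

**Lemma 1.** *There are constants $A$ and $B>0$, independent of $\theta$, $x$ and $\delta$, such that*

$$
D\big(q_\theta,\hat q_{c,\delta}(\cdot|x)\big)=A-B\,e^{-|\delta(x)-\theta|^2/(2\gamma)}.
$$

*Proof.* Expand the square in (1). The two squared norms are constant, by translation invariance. In the cross term apply (6) with $u_1=y-\theta$, $u_2=y-\delta(x)$, $v_1=\sigma_y^2/\beta$ and $v_2=c^2\sigma_y^2/\beta$. The integrand becomes $e^{-|\delta(x)-\theta|^2/(2\gamma)}$ times a translate of a fixed Gaussian function of $y$. $\square$

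### 3.2. Estimators dominating the benchmark

**Theorem 1.** *In the normal model, let $\alpha\in[0,1]$ and $c>0$.*

1. *Let $d\ge3$, $0<a\le2(d-2)\sigma_x^2$ and $\delta_a(x)=(1-a/|x|^2)x$. Then $R(\theta,\hat q_{c,\delta_a})<R(\theta,\hat q_{c,\delta_0})$ for every $\theta$. In particular, $\hat q_0$ is inadmissible.*
2. *Let $d\ge1$ and $W\sim\mathcal N_d(\theta,\sigma_s^2I_d)$. If $\delta(W)$ dominates $W$ under quadratic loss on a set $\Theta\subseteq\mathbb R^d$, then $\hat q_{c,\delta}$ dominates $\hat q_{c,\delta_0}$ on $\Theta$.*

For $c=c_*$ we have

$$
\sigma_s^2=\sigma_x^2\,\frac{2(1+c_*^2)}{2(1+c_*^2)+(1+\alpha)r},
$$

so the case $c=c_*$, $\Theta=\mathbb R^d$ gives Theorem 3 of Ommane and Ouassou.

*Proof.* Fix $\theta$. By Lemma 1, the risk of $\hat q_{c,\delta}$ is a strictly decreasing affine function of

$$
I(\delta)=\int\exp\Big(-\frac{|x-\theta|^2}{2\sigma_x^2}-\frac{|\delta(x)-\theta|^2}{2\gamma}\Big)dx .
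$$

With $G(w)=e^{-|w-\theta|^2/(2\sigma_s^2)}$, we have $I(\delta_0)=\int G$.

(1) Put $h=ta/|x|^2$ and $T(x)=(1-t)x+t\delta_a(x)=(1-h)x$. By (6),

$$
I(\delta_a)=\int G(T(x))\,e^{-ah/(2\sigma_x^2)}\,dx .
$$

The map $T$ sends the radius $\rho$ to $\rho-ta/\rho$, so it is a diffeomorphism from $\Omega=\{|x|^2>ta\}$ onto $\mathbb R^d\setminus\{0\}$. It scales the radial direction by $1+h$ and the other $d-1$ directions by $1-h$. Its Jacobian on $\Omega$ is therefore

$$
J=(1-h)^{d-2}(1-h^2)<e^{-(d-2)h}\le e^{-ah/(2\sigma_x^2)}. \tag{7}
$$

Hence

$$
I(\delta_a)>\int_\Omega G(T(x))\,J\,dx=\int G(w)\,dw=I(\delta_0).
$$

(2) Let $\theta\in\Theta$ and $\Delta=|W-\theta|^2-|\delta(W)-\theta|^2$, which is integrable by hypothesis. The density of $W$ is $G/I(\delta_0)$, so

$$
\frac{I(\delta)}{I(\delta_0)}=\mathbb E\,e^{\Delta/(2\gamma)}\ge1+\frac{\mathbb E\,\Delta}{2\gamma}.
$$

The right side is at least $1$, and exceeds $1$ wherever the quadratic risk is strictly improved. $\square$

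**Remark 2.** The range of $a$ in part (1) does not depend on $\alpha$, $c$ or $\sigma_y^2$. It is wider than the range $0<a\le2(d-2)\sigma_s^2$ that Ommane and Ouassou reach through quadratic loss in their Example 6.

For $0<\alpha<1$, an estimator that dominates $\hat q_0$ need not be minimax, by Proposition 1. The intended conclusion, that all equivariant estimators can be improved at once, still holds.

**Corollary 1.** *In the normal model with $d\ge3$ and $\alpha\in[0,1]$, some predictive density estimator has risk less than $R_*$ at every $\theta$. It is minimax and dominates every equivariant estimator.*

*Proof.* This is deferred to Section 5.1. $\square$

## 4. Conclusion and perspectives

In the normal model with $d\ge3$, the Stein effect under S-Hellinger loss follows from completing squares and changing variables. The number $d-2$ appears because the James–Stein map contracts $d-1$ directions and expands one. The minimax bound follows from identity (4) and an exponential prior, and does not require normality.

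We have not decided whether a probability density estimator attains the minimax risk when $0<\alpha<1$ and $d\le2$. We have also not treated unknown variances.

## 5. Appendix

### 5.1. Proof of Corollary 1

For $\alpha\in\{0,1\}$, combine Proposition 1(2) with Theorem 1(1).

Let $0<\alpha<1$ and $c=c_*$, and fix $a$ as in Theorem 1(1). We extend the loss (1) to functions of total mass $M$. By (4), $M\hat q_0$ has risk $R_*$. Lemma 1 holds for $M\hat q_{c,\delta}$, with different constants and the same proof.

By (7), $e^{-ah/(2\sigma_x^2)}\ge(1-h)^{d-2}\ge(1+h^2)J$ on $\Omega$. Also $|T(x)|^2\ge|x|^2-2ta$, so $h\ge ta/(|T(x)|^2+2ta)$. The same change of variables, followed by Jensen's inequality, gives

$$
\frac{I(\delta_a)}{I(\delta_0)}-1\ge\mathbb E\Big(\frac{ta}{|W|^2+2ta}\Big)^2\ge\Big(\frac{ta}{|\theta|^2+d\sigma_s^2+2ta}\Big)^2 .
$$

Thus $R(\theta,M\hat q_{c,\delta_a})\le R_*-C(1+|\theta|^2)^{-2}$ for some $C>0$.

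It remains to restore the missing mass. For $0<\varepsilon\le1$, define the real number $n=n(x)\ge1$ by $n^{-d\alpha/2}=\varepsilon e^{-|x|^2}$, and set

$$
\tilde q(\cdot|x)=M\hat q_{c,\delta_a}(\cdot|x)+(1-M)n^{-d}\mathbf 1_{[0,n]^d}.
$$

This is a density. As in (5), its $\beta$-th power is within $\varepsilon e^{-|x|^2}$ of $(M\hat q_{c,\delta_a})^\beta$ in $L^2$. Since $\|(M\hat q_{c,\delta_a})^\beta-q_\theta^\beta\|\le2\|f\|$, the loss increases by at most $C'\varepsilon e^{-|x|^2}$, where $C'=(4\|f\|+1)/\beta$. Finally, $\mathbb E_\theta e^{-|X|^2}\le e^{-|\theta|^2/(1+2\sigma_x^2)}$, so

$$
R(\theta,\tilde q)\le R_*-C(1+|\theta|^2)^{-2}+C'\varepsilon\,e^{-|\theta|^2/(1+2\sigma_x^2)}.
$$

For small enough $\varepsilon$, this is less than $R_*$ for every $\theta$. $\square$

### 5.2. The risk under scale expansion

Put $u=c^2$ and $A_*=\|f\|^2/\beta=2(2\pi\sigma_y^2)^{-d\alpha/2}(1+\alpha)^{-1-d/2}$. Evaluating the Gaussian integrals in Lemma 1 gives

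$$
A=A_*(1+u^{-d\alpha/2}),\qquad B=2A_*\Big(\frac{2u^{1-\beta}}{1+u}\Big)^{d/2}.
$$

Since $\mathbb E_\theta e^{-|X-\theta|^2/(2\gamma)}=\big((1+u)/(u+c_*^2)\big)^{d/2}$, we obtain

$$
R(\theta,\hat q_{c,\delta_0})=A_*\big(1+u^{-d\alpha/2}-2H^{d/2}\big),\qquad H=\frac{2u^{1-\beta}}{u+c_*^2}.
$$

This is formula (15) of Ommane and Ouassou. Differentiating,

$$
\frac{2u}{dA_*}\,\frac{\partial R}{\partial u}=\alpha\big(H^{d/2}-u^{-d\alpha/2}\big)-H^{d/2}\,\frac{c_*^2-u}{c_*^2+u}.
$$

For $1\le u\le c_*^2$ we have $H\le u^{-\beta}\le u^{-\alpha}$, so the derivative is negative on $[1,c_*^2)$. With centre $X$, every $c^2\in(1,c_*^2]$ therefore improves on $c=1$. This contains the range in their Theorem 1(4).

If $0<\alpha<1$, then $\beta>\alpha$, and the derivative is still negative at $u=c_*^2$. A normal density with slightly larger variance then has a smaller constant risk than $\hat q_0$, in every dimension. So the optimality of $c_*^2$ stated in their Theorem 1(3) holds only for $\alpha\in\{0,1\}$.
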